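\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\PNP}{\cc{P}^{\cc{NP}}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Assumptions Needed to Rule Out Nash Equilibrium\\ in Zero-Sum Games with Polynomial-Time Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern, Pass, and Reichman showed that, if exponentially hard one-way functions exist, then some two-player zero-sum Bayesian game with polynomial-time computable payoffs has no Nash equilibrium among probabilistic polynomial-time players. We determine exactly what must be assumed, for such games with bounded payoffs and efficiently samplable types. We construct one game that has an equilibrium (up to negligible gains) if and only if all these games do. This happens if and only if, for a single exponent $c$, every language decided by an alternating machine in polynomial time and linear space is in $\cc{BPTIME}(n^c)$. In particular, our game has no equilibrium unless $\cc{P}\neq\cc{BPP}=\cc{PSPACE}$, so it has none even if $\cc{P}=\cc{NP}$. An unconditional example in this class would separate $\cc{BPP}$ from $\cc{EXP}$.

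We also treat the subclass in which both players have the same type, which contains the original example. All games in this subclass have $\epsilon$-equilibria for every constant $\epsilon>0$ if and only if $\PNP$ is easy on average.
\end{abstract}

\section{Introduction}

A competitor who can afford more computation can often play better. If some further feasible computation always pays, then the competition never settles. It is natural to suspect that such a race needs intractable problems to sustain it, and that it would end in a world where algorithms were good enough. We ask whether that is so.

We work with the \emph{polynomial games} of Halpern, Pass, and Reichman \cite{HPR}. These are sequences $G_1,G_2,\ldots$ of Bayesian games in which types and actions have polynomial length and payoffs are computable in polynomial time. Each player chooses one probabilistic polynomial-time machine for the whole sequence. A profile is a \emph{polynomial Nash equilibrium} (NE) if no change of machine gains more than a negligible amount, and a \emph{polynomial $\epsilon$-NE} if an additional gain of $\epsilon$ is tolerated. All games in this paper are two-player zero-sum games with bounded payoffs and efficiently samplable types.

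The main theorem of \cite{HPR} gives such a game with no polynomial NE, or even $\epsilon$-NE. It assumes a function that cannot be inverted on $k$-bit inputs with probability $2^{-k/10}$ in time $2^{k/30}$. (The later version \cite{HPR19} also assumes one-way functions.) Exponential hardness supplies a scale of puzzles, each solvable in polynomial time, that no single polynomial running time can exhaust.

Our first result replaces this assumption, for polynomial NE, by one that is necessary and sufficient. We construct a game, with private types, that has a polynomial NE if and only if every game does. We show that this is equivalent to a collapse of complexity classes: alternating polynomial time with linear space must lie in $\cc{BPTIME}(n^c)$ for one fixed $c$ (Theorem~\ref{thm:main}). The collapse forces $\cc{P}\ne\cc{BPP}=\cc{PSPACE}$. So the game has no equilibrium if one-way functions of any strength exist. It also has none if $\cc{P}=\cc{BPP}$, and hence none if $\cc{P}=\cc{NP}$ or $\cc{P}=\cc{PSPACE}$. In the last two cases there is no complexity-based cryptography, and the race is sustained by the time hierarchy theorem. Our result is still conditional. However, the collapse follows from $\cc{BPP}=\cc{EXP}$, so any unconditional example would separate these two classes.

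In our game, the players are asked about adjacent steps of a long algebraic computation. If their answers conflict, the player who holds the later step pays. Earlier steps are asked about slightly more often, which makes errors costly. A player can use his opponent's machine, or his own, to get one step further than that machine does. Hence an equilibrium machine must keep up with computations of every polynomial depth, although its own running time is a fixed polynomial.

The gains in this argument are inverse polynomial, so it says nothing about constant $\epsilon$. Our second result treats constant $\epsilon$ for games in which, as in the example of \cite{HPR}, both players have the same type. Again we find the exact assumption. Some such game lacks a polynomial $\epsilon$-NE for some $\epsilon>0$ if and only if $\PNP$ is not easy on average. In that case a single symmetric game, with payoffs in $\{-1,0,1\}$, lacks one for every $\epsilon<1$ (Theorem~\ref{thm:common}). If ordinary one-way functions exist, then every strategy in that game can be beaten, with probability tending to $1$, at all large $n$ (Theorem~\ref{thm:owf}).

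The equilibrium notion goes back to Dodis, Halevi, and Rabin \cite{DHR}. Halpern, Pass, and Seeman \cite{HPS} prove existence for sequences that represent a fixed finite game. Equilibria have been tied to complexity assumptions in other models, for instance when randomness is limited \cite{BF} or when payoffs are discounted by running time \cite{FS}. The \emph{value} of a succinctly described zero-sum game has been studied extensively \cite{FKS,FK,FIKU}. The work closest to our first construction is that of Feige and Kilian \cite{FK}, who characterize $\cc{PSPACE}$ by one-round refereed games. From them we take the idea of privately questioning two competitors about stages of an arithmetized computation. Hardness of the value does not by itself exclude equilibrium, since two poor strategies form a polynomial NE when neither can be exploited efficiently. Our task is to construct efficient deviations and, in the converse direction, to reach negligible error within one polynomial time bound. The other tools that we borrow are credited where they are used.

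\section{Preliminaries}

We write PPT for probabilistic polynomial time, with fair coins and a worst-case time bound. Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. A function is \emph{negligible} if it is $O(n^{-a})$ for every $a$. We fix an enumeration of probabilistic machines in which $t$ steps of machine $e$ can be simulated in time polynomial in $e$ and $t$.

\begin{definition}
A \emph{samplable zero-sum game} is a sequence $(G_n)$ of finite two-player zero-sum Bayesian games such that
\begin{itemize}
\item types and actions in $G_n$ are strings of length polynomial in $n$;
\item the payoff to player 1 is bounded in absolute value by a constant, and is computable in polynomial time, as a finite binary fraction, from $1^n$, the types, and the actions;
\item the pair of types is generated by a PPT machine on input $1^n$.
\end{itemize}
The game has a \emph{common type} if the two types are always equal.
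\end{definition}

The definition in \cite{HPR} does not ask for the third condition, but the example there satisfies it. We read a malformed action as a fixed default action, and we give payoff $0$ to malformed types. With these conventions, the two games that we construct are bounded polynomial games in the sense of \cite{HPR}.

A \emph{PPT strategy} maps $1^n$ and the player's own type to an action. Let $V_n(M_1,M_2)$ be the expected payoff to player 1 in $G_n$.

\begin{definition}\label{def:ne}
A pair $(M_1,M_2)$ of PPT strategies is a \emph{polynomial $\epsilon$-NE} if, for all PPT strategies $M_1',M_2'$, there is a negligible $\delta$ such that, for all $n$,
\[
V_n(M_1',M_2)-\epsilon-\delta(n)\le V_n(M_1,M_2)\le V_n(M_1,M_2')+\epsilon+\delta(n).
\]
A \emph{polynomial NE} is a polynomial $0$-NE.
\end{definition}

Here $\delta$ may depend on the deviation, as in \cite{HPS}, whereas \cite{HPR} asks for one $\delta$ that serves for all deviations. Our theorems hold under both readings. We prove non-existence for Definition~\ref{def:ne}, and the equilibria that we construct withstand all deviations, even inefficient ones, with a single $\delta$.

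The \emph{guarantee} of a strategy in $G_n$ is its expected payoff against an unrestricted best response. A strategy is \emph{$\delta$-optimal} if its guarantee is within $\delta$ of the best possible. By the minimax theorem, if both players use $\delta$-optimal strategies, then no deviation gains more than $2\delta$.

Let $\mathcal A$ be the class of languages decided by alternating Turing machines that run simultaneously in polynomial time and linear space. The collapse that governs polynomial NE is
\begin{equation}\tag{$\star$}\label{star}
\text{there is an integer $c$ such that }\mathcal A\subseteq\cc{BPTIME}(n^c).
\end{equation}
The constant factor in the running time may depend on the language, but the exponent may not.

\begin{lemma}\label{lem:star}
If $\cc{BPP}=\cc{EXP}$, then \eqref{star} holds. If \eqref{star} holds, then $\cc{P}\ne\cc{BPP}=\cc{PSPACE}$.
\end{lemma}

\begin{proof}
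We use three simulations of Chandra, Kozen, and Stockmeyer \cite{CKS}. Alternating linear space is contained in $\cc{E}=\cc{DTIME}(2^{O(n)})$. Deterministic linear space can be simulated by an alternating machine in quadratic time and linear space. Deterministic polynomial time can be simulated by an alternating machine in polynomial time and logarithmic space. Thus
\[
\cc{P}\cup\cc{DSPACE}(n)\subseteq\mathcal A\subseteq\cc{E}.
\]
Both $\cc{E}$ and $\cc{DSPACE}(n)$ have complete languages under linear-time reductions, namely their bounded halting problems. If $\cc{BPP}=\cc{EXP}$, the complete language for $\cc{E}$ lies in some $\cc{BPTIME}(n^c)$, and \eqref{star} follows.

Now assume \eqref{star}. Then $\cc{DSPACE}(n)\subseteq\cc{BPP}$, and padding gives $\cc{BPP}=\cc{PSPACE}$. If also $\cc{P}=\cc{BPP}$, then completeness gives $\cc{DSPACE}(n)\subseteq\cc{DTIME}(n^b)$ for some $b$. Padding now yields
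\[
\cc{P}\subseteq\cc{BPTIME}(n^c)\subseteq\cc{DSPACE}(n^c)\subseteq\cc{DTIME}(n^{bc}),
\]
contrary to the time hierarchy theorem.
\end{proof}

\section{A Hardest Game for Polynomial Equilibrium}

\begin{theorem}\label{thm:main}
There is a symmetric samplable zero-sum game $\mathcal G$, with payoffs in $\{-1,0,1\}$, for which the following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal G$ has a polynomial NE;
\item[(b)] \eqref{star} holds;
\item[(c)] every samplable zero-sum game has a polynomial NE.
\end{enumerate}
In particular, $\mathcal G$ has no polynomial NE if $\cc{P}=\cc{BPP}$ or if $\cc{BPP}\neq\cc{PSPACE}$.
\end{theorem}

We first encode alternating computations by polynomials. This is the arithmetization behind $\cc{IP}=\cc{PSPACE}$ \cite{LFKN,Shamir,Shen}, arranged as a self-reducible sequence in the manner of Trevisan and Vadhan \cite{TV}. What matters here is that the number of variables, the degree, and the cost of one step do not grow with the depth of the computation. For a given $n$, let $\F$ be the field with $2^{n+1}$ elements, which can be constructed in deterministic polynomial time \cite{Shoup}.

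\begin{lemma}\label{lem:poly}
There are polynomially bounded, polynomial-time computable $m=m(n)$ and $\Delta=\Delta(n)$ and, for each $n$, polynomials $P_0=0,P_1,P_2,\ldots$ on $\F^m$ of total degree at most $\Delta$, with the following properties.
\begin{enumerate}
\item[(i)] For $i\ge1$,
\[
P_i(z)=g_i\bigl(z,P_{i-1}(\alpha_i(z)),P_{i-1}(\beta_i(z))\bigr),
\]
where $\alpha_i,\beta_i,g_i$ are uniformly computable in time polynomial in $n$ and $\log i$.
\item[(ii)] For each $L\in\mathcal A$ there are integers $C,a$ such that, from any sufficiently long $y$, with $n=C|y|$, one can compute $i\le n^a$ and $z\in\F^m$ with $P_i(z)=L(y)$. The time needed is polynomial in $n$, with an exponent independent of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a universal alternating machine $U$ with binary branching that simulates each machine with constant-factor overhead in space and polynomial overhead in time. Encode by strings $x\in\{0,1\}^n$ those configurations of $U$, including the input, that fit in $n$ bits. Let $N'(x)$ and $N''(x)$ be the two successors of $x$, with a default value where these are undefined. Let $\Phi(x,b',b'')$ be $1$ if $x$ is accepting. Let it be $0$ if $x$ is rejecting, is malformed, or has a successor that does not fit. Otherwise let it be $b'\vee b''$ or $b'\wedge b''$, according as $x$ is existential or universal. Put
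\[
X_0(x)=0,\qquad X_{t+1}(x)=\Phi\bigl(x,X_t(N'(x)),X_t(N''(x))\bigr).
\]
If all branches from $x$ fit in $n$ bits and halt in fewer than $t$ steps, then $X_t(x)$ says whether $U$ accepts from $x$.

The Cook--Levin construction gives, in polynomial time, a 3-CNF formula in $m$ variables $z=(x,x',x'',b',b'',h)$ with the following property. If $x'=N'(x)$, $x''=N''(x)$, and $\Phi(x,b',b'')=1$, then exactly one $h$ satisfies the formula; otherwise none does. Let $\psi$ be the product of the multilinear polynomials of its clauses. It can be evaluated over $\F$ in polynomial time. Let $\Delta$ be $3n$ plus three times the number of clauses.

Suppose that $i=t(m+1)$ and that $P_i$ is the multilinear extension of $X_t$ in the first $n$ variables, independent of the others. This holds for $t=0$. Define
\[
P_{i+1}(z)=\psi(z)\,\bigl(1+b'+P_i(x',0)\bigr)\bigl(1+b''+P_i(x'',0)\bigr).
\]
The next $m-n$ polynomials are obtained by applying, for each variable $z_k$ outside $x$ in turn, the operation
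\[
P\mapsto P|_{z_k=0}+P|_{z_k=1}.
\]
The result depends only on $x$. For Boolean $x$ it equals $X_{t+1}(x)$: in characteristic $2$, the sum has one term equal to $1$ if $X_{t+1}(x)=1$, and all other terms vanish. The next $n$ polynomials are obtained by applying, for each variable $z_k$ of $x$ in turn,
\[
P\mapsto(1+z_k)P|_{z_k=0}+z_kP|_{z_k=1}.
\]
These operations preserve the values at Boolean points and end with a multilinear polynomial. So $P_{(t+1)(m+1)}$ is the multilinear extension of $X_{t+1}$.

All total degrees are at most $\deg\psi+2n+n\le\Delta$. Each step uses two values of the preceding polynomial, by a rule that depends only on $i$ modulo $m+1$. This proves (i). For (ii), let $x$ be the initial configuration of $U$ on $y$ and a machine for $L$. Take $z=(x,0)$ and $i=t(m+1)$, where $t$ is a power of $n$ that exceeds the running time of $U$.
\end{proof}

We now define $\mathcal G$. Let $R\subset\F$ consist of the $2^n$ elements whose leading bit is $1$, so that $0,1\notin R$. A type is a tuple $(\ell,i,z,w,r)$, consisting of a \emph{level} $\ell$, a \emph{layer} $i\in\{0,\ldots,2^\ell\}$, points $z,w\in\F^m$, and an element $r\in R$. A type with $i\geq1$ determines the curve
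\[
\gamma(\tau)=(1+\tau)\alpha_i(z)+\tau\beta_i(z)+\tau(1+\tau)w,
\]
which has $\gamma(0)=\alpha_i(z)$ and $\gamma(1)=\beta_i(z)$. In $G_n$, types are drawn as follows.
\begin{enumerate}
\item Choose $\ell$ uniformly from $[2^{\lfloor\log n\rfloor}]$, and put $D=2^\ell$.
\item Let $i$ be the minimum of two independent uniform elements of $[D]$.
\item Choose one player at random to be \emph{upper}. The other is \emph{lower}.
\item Choose $z,w,w'\in\F^m$ and $r,r'\in R$ uniformly and independently. The upper player gets the type $(\ell,i,z,w,r)$. The lower player gets $(\ell,i-1,\gamma(r'),w',r')$, where $\gamma$ is the upper player's curve.
\end{enumerate}
An action is a univariate polynomial $q$ over $\F$ of degree at most $2\Delta$. The \emph{claim} of a player with type $(\ell,i,z,w,r)$ and action $q$ is $g_i(z,q(0),q(1))$ if $i\ge1$, and $0$ if $i=0$. There is a \emph{conflict} if the upper player's polynomial, evaluated at $r'$, differs from the lower player's claim. In a conflict the upper player pays $1$ to the lower player. Otherwise both get $0$.

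The two types determine who is upper, and they contain $r'$. So this is a symmetric samplable zero-sum game. Since $r'(1+r')\ne0$, the point $\gamma(r')$ is uniform for every fixed $z$ and $r'$. Hence, \emph{given a player's level and layer, the rest of his type is uniform, whether he is upper or lower}.

A claim is \emph{true} if it equals $P_i(z)$. For $i\ge1$, the \emph{truthful} action is $P_{i-1}\circ\gamma$. It has degree at most $2\Delta$, and its claim is true. At layer $0$ every action counts as truthful.

\begin{lemma}\label{lem:gain}
Fix $n$, a level $\ell$, and strategies $\sigma_1,\sigma_2$ in $G_n$, and put $D=2^\ell$. Let $e^j_i$ be the probability that $\sigma_j$ makes a false claim on a uniform type of level $\ell$ and layer $i$. For $k\in[D]$, let $\sigma_j^k$ play truthfully on types of level $\ell$ and layer at most $k$, and follow $\sigma_j$ on all other types. Then
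\[
V_n(\sigma_1^k,\sigma_2)-V_n(\sigma_1,\sigma_2^k)\ge\frac{e^1_k}{2nD^2}-\frac{2\Delta}{2^n}.
\]
\end{lemma}

\begin{proof}
Other levels contribute nothing to the left side. Condition on level $\ell$ and on player $j$ being upper with layer $i$. For either value of $j$, the conditional difference is
\[
\Pr[\text{conflict when only the lower player switches}]-\Pr[\text{conflict when only the upper player switches}].
\]

Suppose that $i\le k$. A truthful lower player claims $P_{i-1}(\gamma(r'))$. If the upper player's claim is false, his polynomial differs from $P_{i-1}\circ\gamma$, and the two agree on at most $2\Delta$ points. Since $r'$ is independent of his type, the first probability is at least $e^j_i-2\Delta2^{-n}$. A truthful upper player is in conflict exactly when the lower claim is false, so the second probability is $e^{3-j}_{i-1}$.

If $i=k+1$, the upper player's switch has no effect, and the lower player's switch changes his claim only when it was false. The difference is then at least $-e^{3-j}_k$. If $i>k+1$, it is $0$.

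Given the level, the upper layer equals $i$ with probability $\pi_i=(2(D-i)+1)/D^2$. Set $\pi_{D+1}=0$, so that $\pi_i-\pi_{i+1}\ge D^{-2}$ for all $i\in[D]$. Let $e_i=e_i^1+e_i^2$, and note that $e_0=0$. Level $\ell$ has probability $\lambda\in[1/n,1]$. The left side of the desired inequality is therefore at least
\[
\frac\lambda2\Bigl(\sum_{i=1}^k\pi_i(e_i-e_{i-1})-\pi_{k+1}e_k\Bigr)-\frac{2\Delta}{2^n}
=\frac\lambda2\sum_{i=1}^k(\pi_i-\pi_{i+1})e_i-\frac{2\Delta}{2^n}.
\]
All terms of the last sum are nonnegative, and the term $i=k$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (c) implies (a), and the last sentence of the theorem follows from the equivalence and Lemma~\ref{lem:star}.

\medskip\noindent\emph{(a) implies (b).}
Let $(M_1,M_2)$ be a polynomial NE of $\mathcal G$. Fix an integer $a\geq1$. For large $n$, consider the level $\ell=\lceil a\log n\rceil$, so that $n^a\le D\le2n^a$. Use the notation of Lemma~\ref{lem:gain}, with $\sigma_j$ the strategy of $M_j$ in $G_n$, and put $\eta=1/(4(\Delta+1))$. We will show that, for all sufficiently large $n$,
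\begin{equation}\label{eq:accurate}
e_i^1\le\eta\quad\text{for all }i\le D.
\end{equation}

We use self-correction of polynomials \cite{BeF,Lipton}. Suppose that $e^1_i\le\eta$, and let $z\in\F^m$ be arbitrary. Choose a uniform $u\in\F^m$. For $\Delta+1$ distinct nonzero values of $\tau$, obtain the claim of $M_1$ at level $\ell$, layer $i$, and point $z+\tau u$, using fresh $w$ and $r$. Each point is uniform, so all these claims are true with probability at least $3/4$. In that case interpolation at $\tau=0$ gives $P_i(z)$. Taking the majority of $O(n)$ repetitions reduces the error to $2^{-n}$.

We combine this with Lemma~\ref{lem:poly}(i), one layer at a time, in the spirit of \cite{IW,TV}. The following \emph{scan} runs through $k=1,\ldots,D$. At stage $k$ it runs $M_1$ on $O(n/\eta^2)$ uniform types of level $\ell$ and layer $k$. It checks each claim by computing $P_k$ from two self-corrected values of $P_{k-1}$. It returns $k$ if more than a fraction $\eta/2$ of the claims fail the check, or if $k=D$. The scan calls only $M_1$ and is not recursive, so it takes polynomial time for fixed $a$.

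If $e^1_{k-1}\le\eta$, then the observed fraction at stage $k$ is within $\eta/4$ of $e_k^1$, except with probability $\mathrm{poly}(n)2^{-n}$. When the estimate is this accurate, a fraction at most $\eta/2$ implies $e_k^1\le\eta$, and a larger fraction implies $e_k^1\ge\eta/4$. Suppose that \eqref{eq:accurate} fails at $n$. By induction on the stages, starting from $e_0^1=0$, the scan returns, except with negligible probability, a $k$ such that
\begin{equation}\label{eq:good}
e_i^1\le\eta\ \text{ for all }i<k,\qquad e_k^1\ge\eta/4.
\end{equation}

For $j=1,2$, define a PPT strategy $M_j'$ as follows. It runs the scan, independently of its type, and obtains $k$. On a type of level $\ell$ and layer $i\in[k]$, it interpolates $P_{i-1}\circ\gamma$ from $2\Delta+1$ self-corrected values and plays the result. On all other types it runs $M_j$. Both machines use $M_1$ for the scan and for self-correction, so $k$ has the same distribution for both. Given a $k$ that satisfies \eqref{eq:good}, the machine $M_j'$ plays $\sigma_j^k$ up to negligible error. Averaging Lemma~\ref{lem:gain} over $k$ gives
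\[
V_n(M_1',M_2)-V_n(M_1,M_2')\ge\frac{\eta}{8nD^2}-\mathrm{poly}(n)2^{-n}
\]
whenever \eqref{eq:accurate} fails. The left side is the sum of the gains from two unilateral deviations, so it is bounded above by a negligible function. The right side is at least an inverse polynomial for large $n$. Hence \eqref{eq:accurate} fails for only finitely many $n$.

Now let $L\in\mathcal A$, and take $C,a$ from Lemma~\ref{lem:poly}(ii). Given a sufficiently long $y$, compute $n=C|y|$, $i\le n^a$, and $z$ with $P_i(z)=L(y)$. By \eqref{eq:accurate}, self-correction at level $\lceil a\log n\rceil$ finds this value with probability at least $3/4$, using $\Delta+1$ calls to $M_1$. This algorithm does not run the scan. Its running time is $O(n^c)$, where $c$ depends on $M_1$ and $\mathcal G$ but not on $L$. This proves \eqref{star}.

\medskip\noindent\emph{(b) implies (c).}
Take any samplable zero-sum game, scaled so that its payoffs lie in $[-1,1]$. Let $p=p(n)$ be a polynomial such that each player has at most $2^p$ actions. We first reach every inverse-polynomial accuracy with one exponent in the running time. The method is multiplicative weights \cite{FrS}; parallel implementations of it are a known way to solve refereed games \cite{GW}.

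For $1\le\ell\le n$, put $\theta=2^{-\ell}$ and $T=4^\ell$. We define strategies $\sigma_{j,k}$ for $j=1,2$ and rounds $k\in[T]$. Let $u_{j,k}(t,b)$ be player $j$'s expected payoff from action $b$ against $\sigma_{3-j,k}$, conditional on his type being $t$. (Set it to $0$ if $t$ has probability $0$.) On type $t$, the strategy $\sigma_{j,k}$ plays $b$ with probability proportional to
\[
\exp\Bigl(\theta\sum_{k'<k}u_{j,k'}(t,b)\Bigr),
\]
rounded as follows. Approximate each probability from below, within $2^{-(p+n+1)}$, by a nonnegative multiple of $2^{-(p+n+2)}$, and put the remaining mass on a fixed action. Rounding changes the distribution by at most $2^{-n}$ in $\ell_1$ norm.

For any sequence of payoff vectors with entries in $[-1,1]$, exponential weights on $K$ actions have regret at most $(\ln K)/\theta+\theta T/2$ \cite[Theorem 2.2]{CL}. Thus, including rounding, each player has average regret at most $(p+2)2^{-\ell}$ at every type. Let $\bar\sigma_j$ be the average of $\sigma_{j,1},\ldots,\sigma_{j,T}$. Averaging over types and adding the two players' bounds gives
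\[
\max_{\sigma}V_n(\sigma,\bar\sigma_2)-\min_\sigma V_n(\bar\sigma_1,\sigma)\le2(p+2)2^{-\ell}.
\]
So both $\bar\sigma_j$ are $2(p+2)2^{-\ell}$-optimal.

Each bit of each probability in round $k$ can be computed by a deterministic machine in polynomial space $s(n)$, with an oracle for the bits of earlier rounds. Indeed, the sums range over rounds, actions, and coin sequences of the type sampler, all of which have names of polynomial length. After the largest exponent is subtracted, the exponentials lie in $(0,1]$ and their sum is at least $1$, so polynomially many bits of precision suffice. We let this machine fix the choices made in rounding. The bound $s$ includes the input and the oracle queries, and \emph{it does not depend on $\ell$}.

To sample from $\bar\sigma_j$ on type $t$, use a string $\rho$ of $3n+p+2$ random bits to select a round and then an action. The bits of this action are computable from $(j,t,\rho)$ in the same space and with the same oracle. We regard them as bits of round $T+1$.

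An alternating machine can verify an asserted value of any of these bits in space $O(s)$ and time $(T+1)\,\mathrm{poly}(s)$, as follows. The assertion says that one configuration of the oracle machine leads to another in $2^{O(s)}$ steps. As in \cite{CKS}, guess the middle configuration, choose one half universally, and discard the other half. After $O(s)$ repetitions a single step remains. An ordinary step is checked directly. An oracle step reduces to one assertion about a bit of an earlier round. Verify that assertion in the same way, reusing the space. The round number decreases each time, which gives the stated bounds.

Fix an integer $a\geq1$, and set $\ell=\min(n,\lceil a\log n\rceil)$ for $n\ge2$. Let $L_a$ consist of the tuples $(1^n,j,t,\rho,h)$ such that bit $h$ of the sampled action is $1$. Pad these tuples to a polynomial length $N(n)\ge s(n)$ that does not depend on $a$. Since $T\le4n^{2a}$, we have $L_a\in\mathcal A$. By \eqref{star}, $L_a$ is decidable in randomized time $O(N^c)$. Amplify this algorithm and apply it to each bit of the action. We obtain an integer $d$, \emph{independent of $a$}, such that each player has a strategy that runs in time $O(n^d)$ and is
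\begin{equation}\label{eq:opt}
\bigl(2(p+2)n^{-a}+2^{-n}\bigr)\text{-optimal for all large }n.
\end{equation}

It remains to combine these strategies, which we do in the manner of Levin's universal search \cite{Levin}. Regard the first $n$ probabilistic machines, stopped after $n^{d+1}$ steps, as strategies for player $j$ in $G_n$. The guarantee of each can be computed exactly in space polynomial in $n$. It is a sum, over the opponent's types, of a minimum, over his actions, of a weighted sum of payoffs over the coins of the sampler and of the machine. So the least index with the largest guarantee is computable in polynomial space. By Lemma~\ref{lem:star} we have $\cc{PSPACE}=\cc{BPP}$, so a PPT machine finds this index with error at most $2^{-n}$.

Let $M_j$ find the index and run the corresponding stopped machine on its type. For every $a$ and all large $n$, the strategy in \eqref{eq:opt} is among the candidates and finishes in time. Hence $M_j$ is $\delta(n)$-optimal for a negligible $\delta$, and $(M_1,M_2)$ is a polynomial NE.
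\end{proof}

\section{Approximate Equilibrium With a Common Type}

The game $\mathcal G$ relies on private information and on small gains. We now give up both. The relevant notion of tractability is that of a randomized heuristic scheme \cite{BT}.

\begin{definition}
$\PNP$ is \emph{easy on average} if, for every $L\in\PNP$ and every sequence $(\mu_m)$ of distributions sampled by a PPT machine on input $1^m$, some PPT algorithm $A$ satisfies
\[
\Pr[A(x,1^m,1^h)\ne L(x)]\le1/h\quad\text{for all }m,h\ge1.
\]
The probability is over $x\sim\mu_m$ and the coins of $A$.
\end{definition}

This property extends to functions computable in polynomial time with an $\cc{NP}$ oracle. To see this, apply it to the bits of the output, with a random bit position as part of the instance, and take a union bound.

\begin{theorem}\label{thm:common}
There is a symmetric samplable zero-sum game $\mathcal H$, with a common type and payoffs in $\{-1,0,1\}$, for which the following are equivalent:
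\begin{enumerate}
\item[(a)] $\mathcal H$ has a polynomial $\epsilon$-NE for some $\epsilon\in[0,1)$;
\item[(b)] $\PNP$ is easy on average;
\item[(c)] every samplable zero-sum game with a common type has a polynomial $\epsilon$-NE for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

The range in (a) cannot be enlarged, since every profile $(M,M)$ is a $1$-NE of $\mathcal H$. When (b) fails, multiplying the payoffs by a constant gives a game with no polynomial $\epsilon$-NE for any prescribed $\epsilon$, which is the conclusion of \cite[Theorem 1]{HPR}.

In this section, the output of a Boolean circuit is read as a nonnegative integer. Let $\langle\cdot,\cdot\rangle$ be the Cantor pairing function, shifted so that its values are the positive integers. For $j=\langle e,m\rangle\le n$, define a distribution $S_{n,j}$ as follows. Run machine $e$ on $1^m$ for $n$ steps. If it halts and outputs a circuit, return that circuit. Otherwise return a fixed constant circuit.

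In the $n$th game of $\mathcal H$, the common type is an array of independent circuits $C_{j,l}\sim S_{n,j}$, for $j,l\in[n]$. An action gives an input $w_{j,l}$ for each circuit, and its \emph{score} is $\sum_{j,l}C_{j,l}(w_{j,l})$. The player with the lower score pays $1$ to the other. A tie gives both $0$. Like the game of \cite{HPR}, this is a contest over a list of puzzles, but we will need no estimate of how hard any particular puzzle is.

A \emph{solver} is a PPT algorithm that maps $(1^n,j,C)$ to an input for $C$. For solvers $A$ and $B$, run with independent coins, put
\[
\Gamma_{B,A}(n)=\sum_{j=1}^n\ \Pr_{C\sim S_{n,j}}\bigl[C(B(1^n,j,C))>C(A(1^n,j,C))\bigr].
\]

\begin{lemma}\label{lem:solver}
For all PPT strategies $M_1,M_2$ in $\mathcal H$, there is a solver $A$ with the following property. For every solver $B$, some PPT strategy $M'$ has expected payoff at least
\[
1-2/n-2\exp(-n\Gamma_{B,A}(n))
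\]
against each of $M_1$ and $M_2$, for every $n$.
\end{lemma}

\begin{proof}
On input $(1^n,j,C)$, the solver $A$ performs $n^3$ trials for each $i\in\{1,2\}$ and each $l\in[n]$. In a trial it places $C$ at position $(j,l)$, samples the rest of the array afresh, runs $M_i$, and records the answer at $(j,l)$. It returns the best answer recorded. The strategy $M'$ runs $A$ and $B$ independently on each circuit in its type and keeps the better answer.

Suppose that the opponent is $M_i$. Given $C_{j,l}$, his actual answer at $(j,l)$ and the $n^3$ answers from the trials for $(i,l)$ are independent and identically distributed. So his answer is strictly better than all of them with probability at most $1/(n^3+1)$. By a union bound, $A$ does at least as well as the opponent at every position, except with probability $1/n$.

The events that $B$ beats $A$ at the various positions are independent, and their probabilities sum to $n\Gamma_{B,A}(n)$. The probability that none occurs is at most $\exp(-n\Gamma_{B,A}(n))$. Outside these two exceptional events, $M'$ wins.
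\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Clearly (c) implies (a).

\medskip\noindent\emph{(a) implies (b).}
Let $(M_1,M_2)$ be a polynomial $\epsilon$-NE with $\epsilon<1$, and let $A$ be the solver from Lemma~\ref{lem:solver}. We compare $A$ with itself at a larger parameter. Let $B(1^n,j,C)$ find a maximizer by exhaustive search if $C$ has at most $\log n$ inputs, and return $A(1^{2n},j,C)$ otherwise.

For each $n$, one of the players has expected payoff at most $0$, and he may switch to $M'$. Hence $1-2/n-2\exp(-n\Gamma_{B,A}(n))\le\epsilon+o(1)$. It follows that, for some $n_0$,
\begin{equation}\label{eq:gamma}
\Gamma_{B,A}(n)\le\kappa/n\quad\text{for all }n\ge n_0,\qquad\text{where }\kappa=\ln\frac4{1-\epsilon}.
\end{equation}

Let $L\in\PNP$, and let $(\mu_m)$ be samplable. We reduce $L$ to maximization, following Krentel \cite{Krentel}. Take a clocked machine for $L$ whose number of SAT queries depends only on the input length. For an input $x$, let $C_x$ be a circuit that reads a string of oracle answers, together with an assignment for each query answered ``yes''. If all these assignments are satisfying, it outputs the answer string, with ``yes'' as $1$ and the first answer most significant. Otherwise it outputs $0$. The correct answer string is attainable, and the first error in any other certified string must replace ``yes'' by ``no''. So the maximum of $C_x$ is the correct answer string, which determines $L(x)$ in polynomial time.

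Let machine $e$, on input $1^m$, output $C_x$ for $x\sim\mu_m$. Put $j=\langle e,m\rangle$. Choose a polynomial $r(m)$ that bounds $n_0$, $j$, the running time of this machine, and the number of inputs of $C_x$. For all $n\ge r(m)$, the distribution $S_{n,j}$ is that of $C_x$. Fix $m$, and let $\phi(n)$ be the probability that $A(1^n,j,C_x)$ is not a maximizer.

If $A$ misses the maximum, then either $B$ beats it or $B$ also misses. By \eqref{eq:gamma},
\[
\phi(n)\le\kappa/n+\phi(2n)\qquad\text{for }n\ge r(m).
\]
Once $\log n\ge r(m)$, the solver $B$ never misses, and the last term can be dropped. Summing the geometric series gives $\phi(n)\le2\kappa/n$ for all $n\ge r(m)$. Taking $n=\max(r(m),\lceil2\kappa\rceil h)$, we decide $L$ with error at most $1/h$ in time polynomial in $m$ and $h$.

\medskip\noindent\emph{(b) implies (c).}
We use the following theorem of Fortnow, Impagliazzo, Kabanets, and Umans \cite{FIKU}. Given a circuit that computes the entries of a $0/1$ payoff matrix, and $1/\delta$ in unary, a zero-error randomized algorithm with an $\cc{NP}$ oracle finds $\delta$-optimal strategies for both players, as explicit lists, in expected polynomial time.

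This extends to payoffs $v\in[-1,1]$. Let each player append a $k$-bit number to his action, where $2^{-k}\le\delta$. Let player 1 win if the sum of the two numbers modulo $2^k$ is less than $2^k(1+v)/2$. Either player can make this sum uniform. So deleting the appended numbers from a $\delta$-optimal strategy gives an $O(\delta)$-optimal strategy for the original payoffs.

Now take a samplable zero-sum game with a common type $t$, and fix a small constant $\delta>0$. Each $t$ determines a matrix game whose payoffs are computed by a circuit of polynomial size. Stop the algorithm above after polynomially many steps, so that it fails with probability at most $\delta$. Its output is then a function of $(1^n,t,\rho)$, where $\rho$ is its random string, and this function is computable in polynomial time with an $\cc{NP}$ oracle. The distribution of $(1^n,t,\rho)$ is samplable. By (b), a PPT machine computes the function with error at most $\delta$.

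Let each player run this machine with his own $\rho$ and sample, to within statistical distance $\delta$, from his part of the output. Except with probability $2\delta$, he uses an $O(\delta)$-optimal strategy for the matrix game at $t$. Since the type is common, the value of the Bayesian game is the expected value of these matrix games. Both PPT strategies are therefore $O(\delta)$-optimal for every $n$. For small enough $\delta$ they form a polynomial $\epsilon$-NE.
\end{proof}

When (b) fails, Theorem~\ref{thm:common} provides deviations that are profitable for infinitely many $n$. The deviation in \cite{HPR} is profitable for all large $n$. This stronger conclusion does not need exponential hardness either.

\begin{theorem}\label{thm:owf}
Suppose that $f$ is computable in polynomial time and that every PPT algorithm, given $1^k$ and $f(x)$ for uniform $x\in\{0,1\}^k$, finds a preimage with probability at most $1/2$ for all large $k$. Then, for all PPT strategies $M_1,M_2$ in $\mathcal H$, some PPT strategy has expected payoff at least $1-3/n$ against each of them for all large $n$.
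\end{theorem}

\begin{proof}
Let $C_{k,y,u}$ be a canonical circuit that outputs $1$ on $w\in\{0,1\}^k$ if $f(w)=y$, and $0$ otherwise, and whose description also records $k$, $y$, and a hint $u$. Let machine $e$, on input $1^{\langle k,a\rangle}$ with $0\le a\le k$, choose $x\in\{0,1\}^k$ uniformly and output $C_{k,f(x),u}$, where $u$ consists of the first $k-a$ bits of $x$. Choose an integer $b$ so large that, for all large $n$ and $k=\lfloor n^{1/b}\rfloor$, these runs finish within $n$ steps and all the indices $j_a=\langle e,\langle k,a\rangle\rangle$ are at most $n$.

Let $A$ be the solver from Lemma~\ref{lem:solver}. Define $B$ as follows. At index $j_0$ it returns the hint. At index $j_a$ with $a\ge1$, it runs $A$ at index $j_{a-1}$ on both one-bit extensions of the hint and returns the better answer. At other indices it returns a default answer. Let $p_a$ and $q_a$ be the probabilities that $A$ and $B$, respectively, find a preimage at index $j_a$. Then $q_0=1$, and $q_a\ge p_{a-1}$ because one of the two extensions is a prefix of $x$. Therefore
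\[
\Gamma_{B,A}(n)\ge\sum_{a=0}^k(q_a-p_a)\ge1-p_k.
\]

At index $j_k$ the hint is empty. An inverter for length $k$ can run $A$ at this index for all the polynomially many $n$ with $\lfloor n^{1/b}\rfloor=k$, and keep any preimage that it finds. Hence $p_k\le1/2$ for all large $n$. Lemma~\ref{lem:solver} now gives a payoff of at least $1-2/n-2\exp(-n/2)$, which exceeds $1-3/n$ for large $n$.
\end{proof}

\section{Conclusion}

For samplable zero-sum games, universal existence of polynomial NE is equivalent to \eqref{star}. Better deterministic algorithms alone cannot bring it about. Randomized algorithms would have to solve all of $\cc{PSPACE}$ efficiently while deterministic ones could not. For games with a common type and a constant tolerance, the dividing line is instead the average-case complexity of $\PNP$.

We do not know the exact condition for polynomial NE in games with a common type, or in games with no types at all. It would also be interesting to know whether \eqref{star} implies $\cc{BPP}=\cc{EXP}$.

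\end{document}
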